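# A SHORT PROOF OF THE CONVERGENCE OF PATTERN SEARCH METHODS FOR LINEARLY CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of both global convergence theorems of Lewis and Torczon for linearly constrained pattern search, under their original hypotheses. For a continuously differentiable objective with a compact feasible level set, some limit point of the iterates is a Karush-Kuhn-Tucker point. Every limit point is one if, in addition, the patterns are bounded, successful steps do as well as the best feasible core step, and the step-length parameter tends to zero. A single local descent estimate serves for both theorems and replaces the polyhedral analysis of the original proof. The second theorem follows from it by a merit function, independently of the first.

**Key words.** Pattern search, linear constraints, global convergence.

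**AMS subject classifications.** 90C56, 65K05

## 1. Introduction.

This paper revisits the convergence theory that Lewis and Torczon [8] developed for pattern search methods applied to

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & \ell \le Ax \le u. \end{array} \tag{1.1}$$

Here $f:\mathbf R^n\to\mathbf R$ and $A$ is an $m\times n$ matrix. Bounds may be infinite, equality constraints are permitted, and the constraints may be degenerate.

Suppose that $f$ is continuously differentiable and its feasible level set is compact. The first theorem of [8] says that the iterates have a Karush-Kuhn-Tucker (KKT) point among their limit points. The second says that all limit points are KKT points, provided the patterns are bounded, successful steps are as good as the best feasible step in the core pattern, and the step-length parameter tends to zero. We prove both at full strength. The only outside facts we use are elementary calculus and compactness, the nonexpansiveness of projections, and Farkas' lemma.

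Two observations account for the brevity. First, fix a point $z$ that is not a KKT point, and one feasible descent direction at $z$. Close to $z$, a short step can reach only constraints that pass through $z$. So this one direction lies in every cone that matters near $z$, and some generator of each such cone inherits its descent. No estimate of angles or projections is required.

Second, under the stronger hypotheses, $f(x)+c\,\|x-z\|$ does not increase along the iterates near $z$, for a suitable $c>0$. If $z$ were a limit point, this function would hold the iterates in a region where every iteration succeeds, and the step-length parameter could not tend to zero.

## 2. Background.

The proof in [8] establishes an angle condition that is uniform over the level set. It rests on an appendix of eight results on polyhedra, which draw on a Carathéodory-type theorem for cones, the polar decomposition, and quadratic programming duality. The lattice structure of the iterates is imported from Torczon [13]. The second theorem is then deduced from the first by means of two interlaced subsequences, an argument that goes back to Thomas [12].

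The simplest proof of subsequential convergence known to us, and the closest earlier work, is that of Audet and Dennis [3]. They bound the mesh size from above, use the lattice to extract a convergent subsequence of unsuccessful iterations with vanishing mesh size, and show that the Clarke derivative at its limit is nonnegative in each direction polled infinitely often. They obtain a KKT point by requiring the poll directions to generate the tangent cones at all nearby boundary points. That requirement does not follow from the hypotheses of [8] (see Section 7.2). Moreover, their argument concerns limits of unsuccessful iterations, so it does not give the second theorem.

For the first theorem we keep the outline of [3] and remove steps from it. We need no generalized derivatives, no further subsequence on which the directions are fixed, no upper bound on the whole sequence of step lengths, and no identification of the tangent cone at the limit. For the second theorem, the only earlier proof we know is the original one. Ours is a one-paragraph induction that uses neither the first theorem nor the lattice.

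Several ingredients are borrowed. The lattice argument is Torczon's [13]. Proving descent uniformly near one nonstationary point is the scheme of Polak's algorithm models [10]. Lucidi, Sciandrone, and Tseng [9] observed that, near a given point, the cone defined by the almost binding constraints coincides with the tangent cone at that point; we use only a containment of this kind. Tying the tolerance for "almost binding" to the step length is due to Kolda, Lewis, and Torczon [7]. The function $f+c\,\|\cdot-z\|$ is familiar from Ekeland's variational principle [6], and trading decrease in $f$ for distance traveled underlies both [12] and capture arguments such as that of [1]. Our contribution is to combine these so that one local estimate proves both theorems. See [5] for a survey of direct search and [11] for recent complexity results under linear constraints.

Section 3 defines the methods and Section 4 states the theorems. Section 5 proves the one fact we need about the lattice, and Section 6 completes the proofs. Section 7 comments on the hypotheses, and Section 8 concludes.

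**Notation.** Norms are Euclidean and $g=\nabla f$. The feasible region of (1.1) is $\Omega$, and $P_\Omega$ is the projection onto it. A finite set of vectors *generates* the cone of its nonnegative linear combinations.

## 3. Pattern search methods.

We recall the class of methods in [8]. A method starts from $x_0\in\Omega$ and a step-length parameter $\Delta_0>0$.

**3.1. The pattern.** Iteration $k$ uses an integer matrix $P_k=[\,\Gamma_k\ \ L_k\,]$ with $n$ rows, where $L_k$ has a zero column. The block $\Gamma_k$ is the *core pattern*, and it is drawn from a finite set of matrices. Thus the set $G$ of all columns of all the $\Gamma_k$ is finite. Fix $\gamma>0$ such that $\|d\|\le\gamma$ for every $d\in G$.

A *core point* at iteration $k$ is a point $x_k+\Delta_k d$, where $d$ is a column of $\Gamma_k$.

**3.2. The exploratory moves.** The method selects a step $s_k$, equal to $\Delta_k$ times a column of $P_k$, with $x_k+s_k\in\Omega$. If $f(x_k+s_k)<f(x_k)$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise it is *unsuccessful* and $x_{k+1}=x_k$. The selection must obey one rule:

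$$\text{if } f(y)<f(x_k) \text{ for some feasible core point } y, \text{ then iteration } k \text{ is successful.} \tag{3.1}$$

**3.3. The updates.** A rational number $\tau>1$ and a finite set $W$ of integers, with least element $w_0<0$, are fixed in advance. The update is $\Delta_{k+1}=\tau^{w}\Delta_k$ for some $w\in W$. The exponent satisfies $w\ge0$ after a successful iteration and $w<0$ after an unsuccessful one.

**3.4. Geometrical restrictions on the pattern.** Split each constraint of (1.1) into two inequalities, and discard the vacuous ones, which have an infinite bound or a zero row. This gives

$$\Omega=\{\,x \mid \nu_i^Tx\le b_i,\ i=1,\dots,p\,\},\qquad \nu_i\ne0 .$$

Let $H_i$ be the hyperplane $\nu_i^Tx=b_i$. For $x\in\Omega$ and $\varepsilon\ge0$, put

$$K^\circ(x,\varepsilon)=\{\,v \mid \nu_i^Tv\le0 \text{ whenever } \operatorname{dist}(x,H_i)\le\varepsilon\,\}.$$

This is the cone of the same name in [8], the polar of the cone generated by the outward normals of the nearby constraints. The restriction on the pattern is that, for some $\varepsilon^*>0$,

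$$\text{for every } k \text{ and } \varepsilon\in[0,\varepsilon^*],\ \text{some set of columns of } \Gamma_k \text{ generates } K^\circ(x_k,\varepsilon). \tag{3.2}$$

## 4. Convergence analysis.

The hypotheses and theorems are numbered as in [8].

**Hypothesis 0.** *The sequences $\{x_k\}$ and $\{\Delta_k\}$ are produced by a method as described in Section 3.*

**Hypothesis 1.** *The entries of $A$ are rational.*

**Hypothesis 2.** *The level set $\mathcal L=\{\,x\in\Omega\mid f(x)\le f(x_0)\,\}$ is compact.*

**Hypothesis 3.** *There is an open set $D\supset\mathcal L$ on which $f$ is continuously differentiable.*

All iterates lie in $\mathcal L$, and hence so do their limit points. Stationarity is measured by

$$q(x)=P_\Omega(x-g(x))-x ,$$

which is continuous on $\mathcal L$ because $P_\Omega$ is nonexpansive. The following properties are classical.

**Proposition 4.1.** *Assume Hypothesis 3 and let $x\in\mathcal L$. If $q(x)\neq0$, then $g(x)^Tq(x)<0$. If $q(x)=0$, then $x$ is a KKT point of (1.1).*

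*Proof.* By definition, $q(x)$ minimizes $\|v+g(x)\|^2$ subject to $x+v\in\Omega$. Comparison with $v=0$ gives $2g(x)^Tq(x)\le-\|q(x)\|^2$, which proves the first claim.

Suppose $q(x)=0$ and $v\in K^\circ(x,0)$. For small $t>0$ we have $x+tv\in\Omega$, so $\|tv+g(x)\|^2\ge\|g(x)\|^2$. Expanding, dividing by $t$, and letting $t\to0$ gives $g(x)^Tv\ge0$. By Farkas' lemma, $-g(x)$ is then a nonnegative combination of the $\nu_i$ for which $x\in H_i$. This is the KKT condition. □

**Theorem 4.2.** *Under Hypotheses 0–3, $\liminf_{k\to\infty}\|q(x_k)\|=0$, and some limit point of $\{x_k\}$ is a KKT point of (1.1).*

The second theorem needs three more hypotheses.

**Hypothesis 4.** *There is a constant $C>0$ that bounds the norm of every column of every $P_k$.*

**Hypothesis 5.** *Whenever $y$ is a feasible core point with $f(y)<f(x_k)$, the step satisfies $f(x_k+s_k)\le f(y)$.*

**Hypothesis 6.** *$\Delta_k\to0$ as $k\to\infty$.*

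**Theorem 4.4.** *Under Hypotheses 0–6, $\lim_{k\to\infty}\|q(x_k)\|=0$, and every limit point of $\{x_k\}$ is a KKT point of (1.1).*

The statements about limit points are Corollaries 4.3 and 4.5 of [8].

## 5. A result from the standard theory.

The next lemma is the lattice argument of [13], reduced to what we need. It is used only for Theorem 4.2.

**Lemma 5.1.** *Under Hypotheses 0 and 2, for every $\delta>0$ there is an unsuccessful iteration with $\Delta_k<\delta$.*

*Proof.* Suppose not. Only unsuccessful iterations reduce $\Delta_k$, so

$$\Delta_k\ge\min(\Delta_0,\tau^{w_0}\delta)\quad\text{for all } k. \tag{5.1}$$

A successful step joins two points of $\mathcal L$ and is $\Delta_k$ times a nonzero integer vector. Hence $\Delta_k\le\operatorname{diam}\mathcal L$ at successful iterations. At these iterations the ratio $\Delta_k/\Delta_0$, an integer power of $\tau$, therefore takes only finitely many values. They are rational; let $M$ be a common denominator.

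Every iterate then lies in the finite set $\mathcal L\cap\big(x_0+(\Delta_0/M)\mathbf Z^n\big)$. Each success strictly lowers $f$, so there are only finitely many successes. Thus $\Delta_{k+1}\le\Delta_k/\tau$ for all large $k$, contradicting (5.1). □

## 6. Proof of Theorems 4.2 and 4.4.

The following proposition contains all the geometry.

**Proposition 6.1.** *Assume Hypotheses 0 and 3, and let $z\in\mathcal L$ have $q(z)\ne0$. There are $r>0$ and $\sigma>0$ such that, whenever*

$$\|x_k-z\|+\gamma\Delta_k<r, \tag{6.1}$$

*some feasible core point $y$ satisfies $f(y)\le f(x_k)-\sigma\Delta_k$.*

*Proof.* Let $G^-=\{\,d\in G\mid g(z)^Td<0\,\}$. There are finitely many vectors in $G^-$ and finitely many hyperplanes $H_i$, and $g$ is continuous. So we can choose $\sigma>0$ and an open ball $B\subset D$, with center $z$ and radius $r\le\varepsilon^*$, such that

- (a) every $H_i$ that meets $B$ contains $z$;
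- (b) $g(x)^Td\le-\sigma$ for all $x\in B$ and $d\in G^-$.

Assume (6.1) and put $\varepsilon=\gamma\Delta_k<\varepsilon^*$. The closed ball $B_k$ of radius $\varepsilon$ about $x_k$ lies in $B$ and contains all the core points.

If $H_i$ meets $B_k$, then $\nu_i^Tz=b_i$ by (a), and so $\nu_i^Tq(z)\le0$ because $z+q(z)\in\Omega$. This says that

$$q(z)\in K^\circ(x_k,\varepsilon).$$

By (3.2), $q(z)$ is a nonnegative combination of columns of $\Gamma_k$ that lie in $K^\circ(x_k,\varepsilon)$. Since $g(z)^Tq(z)<0$, one of these columns, say $d$, belongs to $G^-$. Let $y=x_k+\Delta_kd$.

If $H_i$ meets $B_k$, then $\nu_i^Td\le0$, so $y$ satisfies the $i$th constraint. If $H_i$ misses $B_k$, then all of $B_k$ satisfies that constraint. Hence $y\in\Omega$. Finally, the segment from $x_k$ to $y$ lies in $B$, so (b) and the mean value theorem give $f(y)-f(x_k)\le-\sigma\Delta_k$. □

**6.1. The proof of Theorem 4.2.** By Lemma 5.1 and the compactness of $\mathcal L$, there is a subsequence of unsuccessful iterations along which $\Delta_k\to0$ and $x_k$ converges to some $z\in\mathcal L$. If $q(z)\ne0$, then (6.1) eventually holds along this subsequence. Proposition 6.1 and rule (3.1) would then make those iterations successful. So $q(z)=0$. Thus $z$ is a KKT point, and $q(x_k)\to0$ along the subsequence by continuity. □

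**6.2. The proof of Theorem 4.4.** Since $\mathcal L$ is compact and $q$ is continuous, it suffices to show that $q(z)=0$ at every limit point $z$. Suppose $q(z)\ne0$. Take $r$ and $\sigma$ from Proposition 6.1, put $c=\sigma/C$, and define

$$V_k=f(x_k)-f(z)+c\,\|x_k-z\| .$$

The values $f(x_k)$ are nonincreasing, so they converge to $f(z)$ from above. Hence $V_k\ge c\,\|x_k-z\|$ for all $k$, and $V_k\to0$ along any subsequence converging to $z$. Using Hypothesis 6, choose $N$ such that $V_N<cr/2$ and $\gamma\Delta_k<r/2$ for all $k\ge N$.

Suppose $k\ge N$ and $V_k<cr/2$. Then $\|x_k-z\|<r/2$, so (6.1) holds. By Proposition 6.1 and Hypotheses 5 and 4, iteration $k$ is successful and

$$f(x_k)-f(x_{k+1})\ \ge\ \sigma\Delta_k\ \ge\ c\,\|x_{k+1}-x_k\| .$$

The triangle inequality now gives $V_{k+1}\le V_k<cr/2$. By induction, every iteration $k\ge N$ is successful. Therefore $\Delta_k\ge\Delta_N>0$ for all $k\ge N$, contradicting Hypothesis 6. □

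## 7. Comments on the proof.

**7.1. The role of the hypotheses.** Hypothesis 1 was never used. Its purpose in [8] is to guarantee that integer patterns satisfying (3.2) exist. Of the cones in (3.2), we used only $K^\circ(x_k,\gamma\Delta_k)$, and only when $\gamma\Delta_k<\varepsilon^*$.

The integrality of $P_k$ and the rationality of $\tau$ enter only through Lemma 5.1. Thus Theorem 4.4 remains true for real patterns and for any positive step-length parameters that do not decrease at successful iterations, the other hypotheses being unchanged. For Theorem 4.2, the examples of Audet [2] show that rationality cannot simply be dropped and that nonstationary limit points can occur.

**7.2. Tangent cones at nearby points.** Condition (3.2) does not imply that $\Gamma_k$ generates the tangent cones at all boundary points near $x_k$. Let $\Omega$ be the nonnegative quadrant of $\mathbf R^2$, let $x_k=(t,t)$ with $t>0$, and let $\Gamma_k$ have columns $(1,0)$, $(0,1)$, and $(-1,-1)$. The cone $K^\circ(x_k,\varepsilon)$ is $\mathbf R^2$ for $\varepsilon<t$ and the quadrant for $\varepsilon\ge t$, so (3.2) holds. However small $t$ is, no set of these columns generates the tangent cone at $(t,0)$, which is a half-plane.

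The KKT theorem of [3] therefore does not, as stated, cover every method in Theorem 4.2. Its proof can be adapted by adding the identification of cones from [9]. Proposition 6.1 avoids that step.

**7.3. Stopping criteria.** The constants in Proposition 6.1 depend on $z$, so our argument gives no quantitative bound on stationarity in terms of $\Delta_k$. When $g$ is Lipschitz continuous, such bounds at unsuccessful iterations are proved in [8, Proposition 7.1] and [7]; see also the review [4]. They are not needed for convergence.

## 8. Conclusions.

Both convergence theorems of [8] follow, under their original hypotheses, from one local fact: near a nonstationary point, a sufficiently small core pattern contains a feasible step that lowers $f$ by a fixed multiple of $\Delta_k$. Together with the lattice, this gives one KKT limit point. Under Hypotheses 4–6, together with the merit function $f+c\,\|\cdot-z\|$, it shows that there are no other kinds of limit point.
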